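# The Number of Fixed Point Clusters in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genkin and Muchnik defined a $t$-cluster as a set consisting of exactly those elements whose dissimilarity to it is at most $t$. We ask how numerous such clusters can be for $n$ points of $\mathbb R^d$, with $d\ge2$ fixed, when the dissimilarity is the distance to the centroid or the sum of squared distances. Each cluster is then cut out by a ball, so there are $O(n^{d+1})$ in all. For even $d$ we show that this bound is attained, and that the maximum number of centroid clusters at one threshold has order $n^d$. In the plane, points on three concurrent lines suffice. If a centroid cluster must survive an increase of the threshold by a factor $1+\gamma$, where $1/n\le\gamma\le1$, the exact orders for even $d$ become $n\gamma^{-d}$ and $n\gamma^{-(d-1)}$. For odd $d$ we prove the same bounds with a polylogarithmic loss in the lower ones.

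**Keywords.** Fixed points; Centroid; Overlapping clusters; Mean shift; Spherical designs.

## 1. Introduction

A definition of a cluster should admit some clusters, but not too many. A dendrogram on $n$ objects does both: it has clusters at every level, and at most $2n-1$ altogether. The fixed points approach of Genkin and Muchnik (1993) covers many more methods, and its theory deals mainly with the first requirement. Here we study the second.

Let $U$ be a finite set. An *element-set dissimilarity* (ESD) is a real function $\pi(x,A)$ of $x\in U$ and $A\subseteq U$. A set $A$ is a *$t$-cluster* if

$$A=\{x\in U:\pi(x,A)\le t\}. \tag{1.1}$$

We count only nonempty sets, and say *cluster* for a set that is a $t$-cluster for some $t$. Genkin and Muchnik give three conditions under which $t$-clusters exist for every $t$. For monotone ESD's they show that the $t$-clusters form a lattice or an antichain, and they identify ESD's that yield a generalized dendrogram.

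For arbitrary data these results cannot limit the number of clusters much, since the maximal cliques of a graph are an example. One might hope for more when the data are points of a low-dimensional space. The first ESD mentioned in their paper is of this kind. It comes from ISODATA (Ball and Hall 1967):

$$\pi_c(x,A)=|x-g(A)|,\qquad g(A)=\frac1{|A|}\sum_{y\in A}y .$$

A cluster of $\pi_c$ must be cut out by a ball, and the ball must be centered at the cluster's own centroid. The first demand leaves $O(n^{d+1})$ candidates. The second looks very restrictive, because the family of centers that cut out a given set typically has diameter about $1/n$. We show that in even dimensions it may remove no more than a constant fraction of the candidates.

We also measure the effect of asking clusters to last as $t$ grows. Call $A$ *$\gamma$-persistent at level $t>0$* if it is both a $t$-cluster and a $(1+\gamma)t$-cluster of $\pi_c$. Over all sets of $n$ distinct points of $\mathbb R^d$, let $P(n,\gamma)$ be the maximum number of sets that are $\gamma$-persistent at one common level. Let $P^*(n,\gamma)$ be the maximum number that are $\gamma$-persistent at some level. The case $\gamma=0$ counts ordinary clusters. Put

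$$L(n)=1\ \text{ for even } d,\qquad L(n)=(1+\log n)^{d^2}\ \text{ for odd } d .$$

Our main result (Proposition 5.3) states that for $d\ge2$, $0\le\gamma\le1$ and $k=\min(n,1/\gamma)$,

$$\frac{c\,nk^{d-1}}{L(k)}\le P(n,\gamma)\le C\,nk^{d-1},\qquad \frac{c\,nk^{d}}{L(k)}\le P^*(n,\gamma)\le C\,nk^{d}. \tag{1.2}$$

Throughout, $c$ and $C$ are positive constants depending only on $d$, and they may change from line to line. The lower bounds with $\gamma=0$ also hold for ESD's that satisfy each of the three existence conditions.

The closest earlier work concerns density modes. The $t$-clusters of $\pi_c$ are the fixed points of mean shift with a flat kernel, which climbs the Epanechnikov density estimate (Fukunaga and Hostetler 1975; Cheng 1995; Huang, Fu, and Sidiropoulos 2018). Hall, Minnotte, and Zhang (2004) studied the spurious modes of such estimates for random samples on the line. Extremal bounds have been sought mainly for Gaussian mixtures. Edelsbrunner, Fasy, and Rote (2013) obtained about $n^{1.26}$ modes from $n$ identical isotropic kernels, in a dimension growing with $n$. Améndola, Engström, and Haase (2020) obtained $\binom nd+n$ modes by giving each kernel its own covariance; see also Nguyen (2026). In our setting the dimension is fixed, and all points have the same weight and the same kernel. We know of no published superlinear lower bound for $\pi_c$ in this setting.

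Section 2 introduces the ESD's and gives the elementary bounds. Section 3 shows that finitely many rays can reproduce the centroids of an open family of balls. Section 4 places points on these rays to obtain many clusters. Section 5 proves (1.2). Section 6 applies the construction to the existence conditions and to density modes. A summary closes the paper.

## 2. Euclidean ESD's and Their Clusters

We recall the three existence conditions, writing $A+x$ and $A-x$ for adding and removing an element.

An ESD is *non-increasing* if $\pi(x,A)$ cannot grow when $A$ is enlarged; *non-decreasing* is defined in the same way. It is *integrable* if $\pi(x,A)=f(A+x)-f(A-x)$ for some set function $f$. It is *weak decreasing* if $\pi(x,A+x)\le\pi(x,A-x)$ always holds and the ultrametric condition

$$\pi(x,A+y)\le\max\{\pi(x,A),\pi(y,A)\}$$

holds for $x\in A$. Non-increasing, integrable and weak decreasing ESD's have a $t$-cluster, possibly empty, for each $t$ (Genkin and Muchnik 1993, Propositions 2.1, 2.4, 2.5).

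From now on $U\subset\mathbb R^d$, $|U|=n$, $d\ge2$, and $B(a,r)$ is the closed ball with center $a$ and radius $r$. With $D$ the diameter of $U$, define

$$\pi_+(x,A)=\sum_{y\in A}|x-y|^2,\qquad \pi_-(x,A)=\sum_{y\in A}\bigl(|x-y|^2-D^2\bigr).$$

The ESD $\pi_+$ is non-decreasing. It is also integrable, with $f(A)$ the sum of squared distances over the unordered pairs in $A$. The ESD $\pi_-$ is non-increasing, and therefore weak decreasing.

**Proposition 2.1.** *The ESD's $\pi_c$, $\pi_+$ and $\pi_-$ have the same clusters, though at different levels.*

*Proof.* We have

$$\pi_+(x,A)=|A|\,\pi_c(x,A)^2+\sum_{y\in A}|y-g(A)|^2,\qquad \pi_-(x,A)=\pi_+(x,A)-|A|D^2. \tag{2.1}$$

So for fixed nonempty $A$ the three ESD's order the elements of $U$ in the same way. ■

We shall use the following bound (Pollack and Roy 1993). For fixed $q$, a list of $p\ge1$ polynomials of degree at most two in $q$ real variables takes $O(p^q)$ different sign vectors in $\{-,0,+\}^p$.

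**Proposition 2.2.** *At most $Cn^{d+1}$ subsets of $U$ are cut out by balls, and at most $Cn^d$ by balls of a given radius. Hence $P^*(n,\gamma)\le Cn^{d+1}$ and $P(n,\gamma)\le Cn^d$.*

*Proof.* Apply the bound to the polynomials $r^2-|x-a|^2$, $x\in U$, in the variables $(a,r)$ or in $a$ alone. ■

At the other extreme, strong persistence restores an ordinary hierarchy.

**Proposition 2.3.** *Two sets that are $2$-persistent, possibly at different levels, are disjoint or nested. So there are at most $2n-1$ such sets.*

*Proof.* Let $A$ and $A'$ have levels $t\le t'$ and a common element. Each $y\in A$ is within $2t$ of that element. Thus $|y-g(A')|\le 2t+t'\le3t'$, and $y\in A'$. ■

## 3. Balls and Systems of Rays

The centroid of a solid ball is its center. We need the same property for a mass distribution carried by finitely many rays, because mass on a ray can be replaced by equal point masses with very small error.

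Call $(a,r)$ *admissible* if $|a|\le1/4$ and $1\le r\le2$. The ray from the origin in a unit direction $u$ leaves $B(a,r)$ at the point $s(u)u$, where

$$s(u)=\langle a,u\rangle+\sqrt{b+\langle a,u\rangle^2},\qquad b=r^2-|a|^2 .$$

We have $3/4\le s(u)\le9/4$, and

$$|\sigma u-a|^2-r^2=\sigma^2-2\langle a,u\rangle\sigma-b=(\sigma-s(u))(\sigma+s(-u)). \tag{3.1}$$

Give the segment from $0$ to $\sigma u$ the mass $\sigma^d$. The moment about $a$ of the part of the ray inside the ball is then

$$\Phi(u)=\frac d{d+1}\,s(u)^{d+1}u-s(u)^d a .$$

Writing $\int_{B(a,r)}(x-a)\,dx=0$ in polar coordinates shows that $\Phi$ has mean zero on the unit sphere.

A list of unit vectors is a *$T$-design* if every polynomial of degree at most $T$ has the same mean on the list as on the sphere. For every $T\ge1$ there is a $T$-design in $\mathbb R^d$ with at most $CT^{d-1}$ members (Bondarenko, Radchenko, and Viazovska 2013).

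### A. Even dimension

**Proposition 3.1.** *For even $d$ there are unit vectors $u_1,\dots,u_N$, with $N\le C$, such that $\sum_j\Phi(u_j)=0$ for every admissible $(a,r)$. For $d=2$ the vertices of a regular hexagon will do.*

*Proof.* Let $p_i$ be the sum of the $i$-th powers of the two roots $s(u)$ and $-s(-u)$ of (3.1). By Newton's identities, $p_i$ is a polynomial of degree at most $i$ in $\langle a,u\rangle$. As $d$ is even,

$$\Phi(u)+\Phi(-u)=\frac d{d+1}\,p_{d+1}\,u-p_d\,a .$$

The right side is a polynomial of degree at most $d+2$ in $u$, and it has mean zero on the sphere. So it suffices to take a $(d+2)$-design together with its negatives. The regular hexagon is a centrally symmetric $5$-design. ■

The cancellation of the square root between opposite rays is the mechanism of the classical pizza theorem (Goldberg 1968). See Ehrenborg, Morel, and Readdy (2022) for versions of that theorem in higher dimensions.

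### B. Odd dimension

Here the square root does not cancel, and we approximate it.

**Proposition 3.2.** *For odd $d\ge3$ and $n\ge2$ there are unit vectors $u_1,\dots,u_N$, with $N\le C(\log n)^{d-1}$, such that $|\sum_j\Phi(u_j)|\le CN/n^2$ for every admissible $(a,r)$.*

*Proof.* We have $15/16\le b\le4$. So $S(\zeta)=\zeta+\sqrt{b+\zeta^2}$ is analytic on the complex disc $|\zeta|\le1/2$, and $|S|<3$ there. By Cauchy's estimates, the Taylor polynomial of $S^i$ of degree $T-1$ has error at most $3^i2^{1-T}$ for $|\zeta|\le1/4$.

Put $\zeta=\langle a,u\rangle$. It follows that on the sphere $\Phi$ is within $C2^{-T}$ of a polynomial of degree at most $T$. Its mean on a $T$-design therefore has norm at most $C2^{-T}$. Take $T=\lceil2\log_2n\rceil$. ■

## 4. Point Sets with Many $t$-clusters

Put

$$\delta=\frac1{28dn},\qquad \eta=\frac1{28d\cdot6^{d+1}} .$$

**Proposition 4.1.** *For all sufficiently large $n$ there are a set $U$ of $n$ distinct points of $B(0,5)$ and a family $\mathcal F$ of at least $cn^{d+1}/L(n)$ subsets of $U$ such that:*

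*(i) the members of $\mathcal F$ have at least $cn$ points in common;*

*(ii) each $A\in\mathcal F$ has a number $r_A\in[1,2]$ with*

$$|x-g(A)|<r_A-\delta\ \text{ for } x\in A,\qquad |x-g(A)|>r_A+\delta\ \text{ for } x\in U\setminus A .$$

*Proof.* We treat the points as labeled and let them coincide until the last step.

*Step 1: the points.* Take $u_1,\dots,u_N$ from Proposition 3.1 or 3.2, and let $m=\lfloor n/(3^dN)\rfloor$. For large $n$,

$$n/2\le3^dmN\le n .$$

Choose $\theta_1,\dots,\theta_N$ independently and uniformly in $[0,1)$. On the $j$-th ray place the points

$$\sigma_{ji}u_j,\qquad \sigma_{ji}=\Bigl(\frac{i-\frac12+\theta_j}{m}\Bigr)^{1/d},\qquad i=1,\dots,3^dm-1 .$$

Place $z=\lfloor\sum_j\theta_j\rfloor$ points at the origin. This uses at most $n$ points. Put the others anywhere in the shell $5/2\le|x|\le4$.

Let $\Omega=\{(a,r):|a|\le\eta,\ 1\le r\le2\}$. For $(a,r)\in\Omega$ put $A=U\cap B(a,r)$. Each such $A$ contains all points of norm at most $3/4$. Their number is at least

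$$N\bigl(m(3/4)^d-3/2\bigr)\ge mN/2^d\ge n/(2\cdot6^d). \tag{4.1}$$

This will give (i).

*Step 2: the centroid of $A$.* Write $s_j=s(u_j)$. The set $A$ contains the first $K_j=\lfloor ms_j^d+\frac12-\theta_j\rfloor$ points of the $j$-th ray. Define

$$e_j=K_j+\theta_j-ms_j^d\in(-\tfrac12,\tfrac12],\qquad v_j=s_ju_j-a .$$

Then $|v_j|=r\le2$. For fixed $(a,r)$ the numbers $e_j$ are independent and uniformly distributed.

Let $h(w)=w^{1/d}$. For $i\ge2$, the value $h(i-\frac12+\theta_j)$ differs from the integral of $h$ over $[i-1+\theta_j,\,i+\theta_j]$ by at most $(i-1)^{-3/2}$. This is the error bound of the midpoint rule, since $|h''(w)|\le w^{-3/2}$ for $w\ge1$. These errors have a bounded sum, so

$$\sum_{i=1}^{K_j}h\bigl(i-\tfrac12+\theta_j\bigr)=\int_0^{ms_j^d+e_j}h(w)\,dw+O(1)=\frac d{d+1}(ms_j^d)^{1+1/d}+e_j(ms_j^d)^{1/d}+O(1).$$

Multiply by $m^{-1/d}u_j$ and subtract $K_ja=(ms_j^d+e_j-\theta_j)a$. This gives

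$$\sum_{i=1}^{K_j}(\sigma_{ji}u_j-a)=m\Phi(u_j)+e_jv_j+\theta_ja+O(m^{-1/d}).$$

Now sum over the rays and include the points at the origin:

$$\sum_{x\in A}(x-a)=\sum_je_jv_j+\Bigl(\sum_j\theta_j-z\Bigr)a+m\sum_j\Phi(u_j)+O(Nm^{-1/d}).$$

The second term on the right has norm at most $\eta$. By Section 3, the last two terms tend to zero as $n\to\infty$, uniformly in $(a,r)$ and the $\theta_j$. Thus for large $n$,

$$\Bigl|\sum_{x\in A}(x-a)\Bigr|\le\Bigl|\sum_je_jv_j\Bigr|+2\eta . \tag{4.2}$$

*Step 3: good pairs give clusters.* Call $(a,r)\in\Omega$ *good* if

$$|e_j|\le\frac12-\frac1{4N}\quad\text{for all } j, \tag{4.3a}$$

$$\Bigl|\sum_je_jv_j\Bigr|\le\eta . \tag{4.3b}$$

For a good pair, (4.1) and (4.2) give

$$|g(A)-a|\le3\eta\cdot2\cdot6^d/n=\delta . \tag{4.4}$$

Next, $m\sigma_{ji}^d-ms_j^d=(i-K_j)-\frac12+e_j$, and by (4.3a) this has absolute value at least $1/(4N)$. Both $\sigma_{ji}$ and $s_j$ are less than $3$. Hence

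$$|\sigma_{ji}-s_j|\ge\frac1{4d\,3^{d-1}mN}\ge\frac3{4dn}=21\delta .$$

By (3.1), the distance from $\sigma_{ji}u_j$ to the boundary of $B(a,r)$ equals

$$|\sigma_{ji}-s_j|\cdot\frac{\sigma_{ji}+s(-u_j)}{|\sigma_{ji}u_j-a|+r}\ \ge\ 21\delta\cdot\frac{3/4}{21/4}=3\delta .$$

The points at the origin and in the shell are at least $1/4$ from this boundary. Together with (4.4), this shows that

$$|x-g(A)|\le r-2\delta\ \text{ for } x\in A,\qquad |x-g(A)|\ge r+2\delta\ \text{ for } x\notin A. \tag{4.5}$$

*Step 4: a given pair is often good.* Fix $(a,r)\in\Omega$. Condition (4.3a) has probability $(1-\frac1{2N})^N\ge\frac12$. Given this condition, $e=(e_1,\dots,e_N)$ is uniform on a cube centered at $0$. The vector $Z=\sum_je_jv_j$ then satisfies $\mathbb E|Z|^2\le N/3$, so $|Z|\le\sqrt N$ with probability at least $2/3$.

The ball $B(0,\sqrt N)$ can be covered by at most $(3\sqrt N/\eta)^d$ balls of radius $\eta$. One of them, say $B(y,\eta)$, contains $Z$ with probability at least $cN^{-d/2}$.

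The ball $B(0,\eta)$ is at least as likely, by the argument of Anderson (1955). Indeed, let $W_y$ be the convex set of points $e$ of the cube for which $Z\in B(y,\eta)$. Then $W_{-y}=-W_y$ and $\frac12(W_y+W_{-y})\subseteq W_0$. The Brunn–Minkowski inequality gives $\operatorname{vol}W_0\ge\operatorname{vol}W_y$.

So each pair is good with probability at least $cN^{-d/2}$. By Fubini's theorem we can fix the $\theta_j$ so that the good pairs have volume at least $cN^{-d/2}$.

*Step 5: counting.* Let $\mathcal F$ consist of the sets $A$ that come from good pairs. We bound the volume of the good pairs giving one set $A$.

By (4.4), $a$ lies in $B(g(A),\delta)$. The set $A$ determines $K_1$, and so confines $ms_1^d$ to an interval of length one. As $s_1\ge3/4$, it confines $s_1$ to an interval of length at most $C/m$. For each $a$, the radius $r=|s_1u_1-a|$ is then confined to an interval of length at most $C/m$.

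Thus one set accounts for a volume of at most $C\delta^d/m$, and

$$|\mathcal F|\ge cN^{-d/2}\,m\,\delta^{-d}\ge c\,n^{d+1}N^{-d/2-1}\ge c\,n^{d+1}/L(n).$$

For odd $d$ the last step uses $(d-1)(d/2+1)\le d^2$.

Finally, move each point by less than $\delta/2$ so that all points are distinct. Each centroid moves by less than $\delta/2$, and (4.5) yields (ii). ■

**Corollary.** *There is a level $t>0$ such that $r_A-\delta\le t\le r_A$ for at least $cn^d/L(n)$ members $A$ of $\mathcal F$. These sets are $\gamma$-persistent at level $t$ for every $\gamma\le\delta/2$.*

*Proof.* The intervals $[r_A-\delta,r_A]$ have length $\delta$ and lie in $(0,2]$. So some $t$ belongs to at least $\delta|\mathcal F|/2$ of them. For these sets $(1+\gamma)t\le r_A+\delta$, and (ii) applies. ■

In the plane no random choice is needed.

**Proposition 4.2.** *For large $K$, the $n=6K$ points*

$$\sqrt{2i-1}\,\Bigl(\cos\frac{\pi j}3,\ \sin\frac{\pi j}3\Bigr),\qquad i=1,\dots,K,\quad j=1,\dots,6,$$

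*have at least $cn^3$ clusters of $\pi_c$, and at least $cn^2$ at a single level.*

*Proof.* After scaling by $(2m)^{-1/2}$, this is the set of Step 1 for the hexagon, with all $\theta_j=0$. Steps 2, 3 and 5 and the Corollary use no randomness. So it suffices to show that the volume of the good pairs stays bounded away from zero.

Let $\varphi=(s_1^2,\dots,s_6^2)$, a real analytic function on a neighborhood of $\Omega$. Let $\|\cdot\|$ denote the distance to the nearest integer, and put

$$\psi(y)=\prod_{j=1}^6\max\bigl(0,\,1-12\|y_j\|/\eta\bigr).$$

If $\psi(m\varphi(a,r))>0$, then all $|e_j|<\eta/12$, and $(a,r)$ is good. The Fourier coefficients of $\psi$ are nonnegative and summable, and $\psi\le1$. So the volume of the good pairs is at least

$$\int_\Omega\psi(m\varphi)=\sum_{w\in\mathbb Z^6}\hat\psi(w)\int_\Omega\exp\bigl(2\pi\sqrt{-1}\,m\langle w,\varphi\rangle\bigr).$$

If $\langle w,\varphi\rangle$ is constant, it is an integer, because $\varphi(0,1)=(1,\dots,1)$. The corresponding term is then $\hat\psi(w)\operatorname{vol}\Omega\ge0$.

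Otherwise $\langle w,\varphi\rangle$ has nonzero gradient almost everywhere, so its distribution on $\Omega$ has a density. The term then tends to zero as $m\to\infty$, by the Riemann–Lebesgue lemma. Hence the lower limit of the sum is at least $\hat\psi(0)\operatorname{vol}\Omega>0$. ■

## 5. Persistence and the Number of Clusters

We now bound the number of persistent clusters from above. In the first two propositions $0<\gamma\le1$ and $k=1/\gamma$.

### A. One level

**Proposition 5.1.** $P(n,\gamma)\le Cnk^{d-1}$.

*Proof.* Scale so that $t=1$. Suppose two $\gamma$-persistent sets have centroids at most $\gamma$ apart. Each is then contained in the ball of radius $1+\gamma$ about the other's centroid, so they are equal.

Tile the space by unit cubes. Let $p_Q$ be the number of points of $U$ within distance $1$ of the cube $Q$, so that $\sum_Qp_Q\le Cn$. By the preceding remark and Proposition 2.2, the number of persistent sets with centroid in $Q$ is at most

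$$C\min(k^d,p_Q^d)\le Cp_Qk^{d-1}.$$

Sum over $Q$. ■

### B. All levels

A point may take part in clusters at many scales, so Proposition 5.1 cannot simply be summed over the levels. We use two standard devices, a randomly shifted dyadic grid (see Har-Peled 2011) and the heavy paths of a tree.

**Proposition 5.2.** $P^*(n,\gamma)\le Cnk^d$.

*Proof.* There are $n$ singletons. For any other persistent set $A$, put $g=g(A)$ and $\rho=\max_{x\in A}|x-g|$. The diameter of $A$ is at least $\rho$, and all points outside $A$ are farther than $(1+\gamma)\rho$ from $g$.

*Step 1: assigning sets to cubes.* Let $\ell$ be the power of two with $4d\rho\le\ell<8d\rho$. Let $\Lambda$ be the largest $\ell$ that occurs. Translate the half-open dyadic cubes of side at most $\Lambda$ by a uniform random vector of $[0,\Lambda)^d$.

The ball $B(g,\rho)$ lies in one cube of side $\ell$ with probability at least $1-2d\rho/\ell\ge1/2$. Fix a translation for which this holds for at least half of the sets, and assign each of these sets to its cube. It suffices to count the assigned sets.

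For each cube $R$, choose one of its $2^d$ children that contains the most points of $U$, and call it *heavy*. Let $\lambda(R)$ be the number of points of $U$ in the other children. Put $\mu(R)=\min(\lambda(R),k)$.

*Step 2: the sets assigned to one cube.* Let $Q$ be a cube with an assigned set, and let $Q=Q_0\supset Q_1\supset\cdots$ be its chain of heavy descendants. We claim that the number of sets assigned to $Q$ is at most

$$Ck^{d-1}\sum_{j\ge0}w_j\,\mu(Q_j)^2,\qquad w_j=2^{-j(d-1)/(d+1)} . \tag{5.1}$$

Scale so that $Q$ has side one, and put the origin at the point of $U$ that lies in every $Q_j$. Then $|x|\le\sqrt d\,2^{-j}$ on $Q_j$. Each set assigned to $Q$ has $|g|\le\sqrt d$ and $\rho>1/(8d)$. Associate with it the function

$$\phi(x)=(1+\gamma/2)^2\rho^2-|x-g|^2=b+2\langle g,x\rangle-|x|^2,$$

where this identity defines $b$. We have $\phi\ge\gamma\rho^2$ on $A$ and $\phi\le-\gamma\rho^2$ on $U\setminus A$. So $A$ is determined by the parameter $(g,b)\in\mathbb R^{d+1}$, and $|\phi|>\gamma/(8d)^2$ on $U$.

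Put $\varepsilon=\gamma/(3d(8d)^2)$. Let $H_j$ consist of the following hyperplanes in the parameter space, where $i$ ranges over the integers:

- $b=\pm4d\,2^{-j}$;
- $b=i\varepsilon$, for $|i\varepsilon|\le4d\,2^{-j}$;
- $g_l=i\varepsilon2^j$, for $l=1,\dots,d$ and $|i\varepsilon2^j|\le\sqrt d$.

Then $|H_j|\le C(1+2^{-j}k)$.

Suppose two sets assigned to $Q$ have parameters $(g,b)$ and $(g',b')$ with the same sign vector on $H_j$. We show that they agree on $Q_j$. On that cube, $\bigl|2\langle g,x\rangle-|x|^2\bigr|\le3d\,2^{-j}$, and likewise for $g'$. So if $|b|>4d\,2^{-j}$, both functions have the sign of $b$ on $Q_j$. Otherwise $|b-b'|\le\varepsilon$ and $|g-g'|\le\sqrt d\,\varepsilon2^j$. The two functions then differ on $Q_j$ by at most $(1+2d)\varepsilon\le\gamma/(8d)^2$, and so have the same signs on $U\cap Q_j$.

The part of $A$ in $Q_j\setminus Q_{j+1}$ is also determined by the $\lambda(Q_j)$ hyperplanes $\phi(x)=0$, one for each point $x$ of $U$ there. Let $J\ge0$ be the least integer with $2^J\ge k$. For each $j<J$ use the smaller of the two families, and for $Q_J$ use $H_J$. Altogether $A$ is determined by its sign vector on at most

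$$C\Bigl(1+\sum_{j<J}\min\bigl(\mu(Q_j),\,2^{-j}k\bigr)\Bigr)\le C\Bigl(1+k^{\frac{d-1}{d+1}}\sum_{j\ge0}w_j\,\mu(Q_j)^{\frac2{d+1}}\Bigr)$$

hyperplanes. Here we bounded each minimum by a weighted geometric mean.

The number of sign vectors is at most a constant times the $(d+1)$-th power of this quantity. Since $d\ge2$, the sum of the $w_j$ is finite, and Hölder's inequality gives the bound

$$C\Bigl(1+k^{d-1}\sum_{j\ge0}w_j\,\mu(Q_j)^2\Bigr).$$

The set $U\cap Q$ has diameter greater than $1/(8d)$, so $\mu(Q_j)\ge1$ for some $j\le C$. The term $1$ can therefore be absorbed, and (5.1) follows.

*Step 3: summation.* For each $j$, a cube $R$ equals $Q_j$ for at most one $Q$. So the total number of assigned sets is at most $Ck^{d-1}\sum_R\mu(R)^2$.

Let $q\ge1$. A cube with $\lambda(R)\ge q$ has two children that each contain at least $q/2^d$ points of $U$. Form the finite forest consisting of all such cubes, two such children of each, and all their ancestors. Its leaves are disjoint and contain at least $q/2^d$ points each. A forest has no more branching nodes than leaves, so at most $2^dn/q$ cubes have $\lambda(R)\ge q$. Therefore

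$$\sum_R\mu(R)^2\le\sum_{q=1}^{\lceil k\rceil}(2q-1)\frac{2^dn}q\le Cnk ,$$

which completes the proof. ■

### C. Matching lower bounds

**Proposition 5.3.** *The bounds (1.2) hold for all $d\ge2$, $n\ge1$ and $0\le\gamma\le1$, with $k=\min(n,1/\gamma)$.*

*Proof.* The upper bounds follow from Proposition 2.2 if $\gamma<1/n$, and from Propositions 5.1 and 5.2 otherwise.

For the lower bounds let $n'=\lfloor k/(56d)\rfloor$. If $n'$ is too small for Proposition 4.1, then $k\le C$. In that case $n$ widely separated points give $n$ singletons, all persistent at one level, which is enough.

Otherwise apply Proposition 4.1 to $n'$. The corresponding $\delta$ is at least $2/k\ge2\gamma$, so each $A\in\mathcal F$ is $\gamma$-persistent at level $r_A$. Take $\lfloor n/n'\rfloor$ widely separated translates of this point set, and put the remaining points far from all of them. Each translate keeps its clusters. This gives at least

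$$c\,(n/n')\,(n')^{d+1}/L(n')\ge c\,nk^d/L(k)$$

persistent sets. By the Corollary, at least $c\,nk^{d-1}/L(k)$ of them are persistent at one level. ■

## 6. The Existence Conditions and Density Modes

Genkin and Muchnik show that the $t$-clusters of a non-increasing ESD form a lattice (their Proposition 2.2). They also show that those of a non-decreasing ESD do not contain one another (the Corollary of their Proposition 3.1). The next result shows how far these structures can be from a partition, even for points in the plane.

**Proposition 6.1.** *Let $\pi$ be $\pi_+$ or $\pi_-$, and let $n$ be large. There is an $n$-point subset of $\mathbb R^d$ on which $\pi$ has at least $cn^{d+1}/L(n)$ clusters. At some single level $t$ it has at least $cn^d/L(n)$ clusters with $cn$ points in common. No $n$-point set has more than $Cn^{d+1}$ clusters.*

*Proof.* The first and last statements follow from Propositions 2.1, 2.2 and 4.1. By (2.1), each $A\in\mathcal F$ is a $t$-cluster of $\pi$ for all $t$ in an interval of length

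$$|A|\bigl((r_A+\delta)^2-(r_A-\delta)^2\bigr)\ge4\delta|A|\ge c .$$

As $D\le10$, these intervals lie in $[-100n,100n]$. So some $t$ belongs to at least $c|\mathcal F|/n$ of them. The common points come from Proposition 4.1(i). ■

Up to a constant factor, the Epanechnikov density estimate with bandwidth $t$ is

$$f_t(a)=\sum_{x\in U}\max\bigl(0,\,t^2-|x-a|^2\bigr).$$

**Proposition 6.2.** *Over all $n$-point subsets of $\mathbb R^d$ and all bandwidths, the maximum number of strict local maxima of $f_t$ lies between $cn^d/L(n)$ and $Cn^d$.*

*Proof.* Let $a$ be a strict local maximum, and let $A=U\cap B(a,t)$, which is nonempty. The quadratic $\sum_{x\in A}(t^2-|x-\cdot|^2)$ is at most $f_t$ everywhere and equals it at $a$. So this quadratic has a local maximum at $a$, which forces $a=g(A)$. Thus $A$ is a $t$-cluster that determines $a$, and Proposition 2.2 gives the upper bound.

Conversely, take $t$ from the Corollary of Proposition 4.1. For each set $A$ counted there, $f_t$ coincides with this quadratic near $g(A)$. So $g(A)$ is a strict local maximum. Different $t$-clusters have different centroids, which gives the lower bound for large $n$. For bounded $n$, one isolated point suffices. ■

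## 7. Summary

For the centroid distance and for the two ESD's built from squared distances, every cluster is cut out by a ball. In each fixed even dimension, a constant fraction of all the sets cut out by balls can be clusters. Between them, these ESD's satisfy all three existence conditions of Genkin and Muchnik. So none of the conditions lowers the order of the elementary bound on the total number of clusters.

Persistence does lower it. Centroid clusters that survive a tripling of the threshold form a hierarchy. In even dimension, and for $1/n\le\gamma\le1$, the maximum number that survive a factor $1+\gamma$ has order $n\gamma^{-d}$ in all and $n\gamma^{-(d-1)}$ at one level.

For odd $d\ge3$ our lower bounds fall short of the upper bounds by a polylogarithmic factor. The loss comes from the square root in Section 3, which cancels only when $d$ is even. We do not know whether the true order of growth depends on the parity of the dimension.
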